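\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ld}{\mathrm{L}}
\newcommand{\MP}{\mathrm{M}_{\Pcal}}
\newcommand{\MB}{\mathrm{M}_{\Bcal}}
\newcommand{\MBbar}{\overline{\mathrm{M}}_{\Bcal}}
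\newcommand{\RB}{\mathrm{R}_{\Bcal}}
\newcommand{\RBbar}{\overline{\mathrm{R}}_{\Bcal}}

\title{Online Classification with Predictions, without Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Raman and Tewari (2024), which bounds the mistakes of an online classifier that receives forecasts of future examples. The original proof runs $T+2$ learners in parallel over $T$ rounds and combines them by two layers of weighted majority. Our learner runs a single transductive learner on a window of forecast examples. It halves the window when the forecast fails and doubles it when the window runs out. The analysis is a telescoping sum and a tangent line, and one switch to the Standard Optimal Algorithm supplies the worst-case guarantee. The resulting bound implies the original one, constants included, and drops its additive terms.
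\end{abstract}

\section{Introduction}

Online classification is a game of $T$ rounds. In each round a learner sees an example, guesses its label, and is then told the correct label. When the labels come from a hypothesis in a known class $\Hcal$, the worst-case number of mistakes is governed by the Littlestone dimension $\Ld(\Hcal)$ \citep{littlestone,daniely}. This dimension is infinite already for thresholds on the line. The game can be much easier when the unlabeled examples are announced beforehand. In this \emph{offline}, or \emph{transductive}, setting, thresholds cost only $O(\log T)$ mistakes \citep{bkm,hms}.

\citet{rt} interpolate between the two settings by giving the learner a \emph{Predictor} $\Pcal$ that forecasts the examples still to come. Let $\mu$ be the expected number of errors of $\Pcal$ on the stream, which the learner does not know. Let $\MB(n)$ be the mistake bound of a no-regret offline learner $\Bcal$ on $n$ examples, and let $\MBbar$ be a concave majorant of $\MB$. Their main result \citep[Theorem~3]{rt} is an online learner whose expected number of mistakes on every realizable stream is at most
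\begin{equation}\label{eq:rt}
3\min\Bigl\{\Ld(\Hcal),\ \ (\mu+1)\,\MB(T),\ \ 6\Bigl((\mu+1)\,\MBbar\bigl(\tfrac{T}{\mu+1}+1\bigr)+\log_2 T\Bigr)\Bigr\}+5 .
\end{equation}

Their proof, the only one we know of, uses a separate learner for each term. The first is the Standard Optimal Algorithm. The second restarts $\Bcal$ whenever $\Pcal$ errs. The third tries all $T$ integer guesses for $\mu$: for each guess it cuts the stream into blocks and runs the second learner in every block, and it then aggregates the guesses by weighted majority \citep{lw}. Another weighted majority merges the three learners. We keep the idea of restarting $\Bcal$ and remove both layers of aggregation.

\begin{itemize}
\item[(1)] There is no need to guess $\mu$. We give $\Bcal$ only a window of the forecast, halve the window after each error of $\Pcal$, and double it each time it is used up. If $\Pcal$ errs $m$ times, this produces at most $2m+1$ windows, of total width at most $5T$. The second and third terms of \eqref{eq:rt} both follow from this count, for one and the same learner.
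\item[(2)] There is no need to vote. For the first term it is enough to hand over to the Standard Optimal Algorithm after $2\Ld(\Hcal)$ mistakes.
\end{itemize}

The proof is in Section~\ref{sec:real}. The only result of learning theory it uses is the classical guarantee of the Standard Optimal Algorithm, whose short proof is recalled in Appendix~\ref{app:dim}. The halving-and-doubling rule and the handover adapt familiar devices from optimization and competitive analysis, which are credited in Appendix~\ref{app:related}.

\section{Preliminaries}

We work in the model of \citet{rt}. The example space $\Xcal$ and the label space $\Ycal$ are arbitrary, $\Hcal\subseteq\Ycal^{\Xcal}$ is nonempty, and the horizon $T$ is known. We write $z_{1:T}$ for $(z_1,\dots,z_T)$ and $a\wedge b$ for $\min\{a,b\}$.

\subsection{Online Classification}

Nature fixes a stream $(x_1,y_1),\dots,(x_T,y_T)$. In round $t$ the learner receives $x_t$, outputs a possibly random label $\hat y_t$, and then receives $y_t$. It makes a \emph{mistake} if $\hat y_t\ne y_t$. The stream is \emph{realizable} if some $h^\star\in\Hcal$ has $h^\star(x_t)=y_t$ for all $t$.

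\begin{lemma}[\citealp{littlestone,daniely}]\label{lem:soa}
If $\Ld(\Hcal)<\infty$, the Standard Optimal Algorithm (SOA) makes at most $\Ld(\Hcal)$ mistakes on every realizable stream.
\end{lemma}

\subsection{Predictors}

In round $t$, after $x_t$ is revealed and before the learner answers, a Predictor $\Pcal$ shows the learner a forecast $\hat x^t=\hat x^t_{1:T}\in\Xcal^T$. The Predictor may be randomized, independently of the learner's random bits. It \emph{errs} in round $t\ge2$ if $\hat x^{t-1}_t\neq x_t$, and $\MP(x_{1:T})$ denotes its expected number of errors on $x_{1:T}$. The model has two standing assumptions.

\begin{assumption}[Consistency]
The forecast agrees with the examples seen so far: $\hat x^t_{1:t}=x_{1:t}$.
\end{assumption}

\begin{assumption}[Laziness]
If $\Pcal$ does not err in round $t\geq 2$, then $\hat x^t=\hat x^{t-1}$.
\end{assumption}

\subsection{Offline Learners}

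An offline learner $\Bcal$ is given a list $z_{1:n}\in\Xcal^n$ in advance and then plays the online game on that list. Let $\MB(n)$ be the supremum, over $z_{1:n}\in\Xcal^n$ and $h\in\Hcal$, of its expected number of mistakes when the list is labeled by $h$. We suppress the dependence on $\Hcal$. The learner is \emph{no-regret} if $\MB(n)=o(n)$.

We let $\MBbar:[1,\infty)\to[0,\infty)$ be any concave function with $\MB(n)\le\MBbar(n)$ for all integers $n\ge1$. The concave sublinear majorant used by \citet{rt} is one such function.

\section{Adaptive Rates from a Single Window}\label{sec:real}

We prove the following form of the theorem.

\begin{theorem}[Realizable upper bound]\label{thm:main}
Let $\Hcal\subseteq\Ycal^\Xcal$, let $\Pcal$ be a Predictor, and let $\Bcal$ be an offline learner. There is an online learner $\Acal$ whose expected number of mistakes on any realizable stream $(x_1,y_1),\dots,(x_T,y_T)$ is at most
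\[
3\Biggl(\ \underbrace{\Ld(\Hcal)}_{(i)}\ \wedge\ \underbrace{\bigl(\mu+\tfrac12\bigr)\,\MB(T)}_{(ii)}\ \wedge\ \underbrace{\tfrac52\,(\mu+1)\,\MBbar\Bigl(\frac{T}{\mu+1}+1\Bigr)}_{(iii)}\ \Biggr),
\qquad\text{where }\mu=\MP(x_{1:T}).
\]
\end{theorem}

Each of (i), (ii) and (iii) is at most the corresponding term of \eqref{eq:rt}, so Theorem~\ref{thm:main} implies the theorem of Raman and Tewari. As in their result, $\Ycal$ may be infinite, $\Pcal$ and $\Bcal$ may be randomized, and $\Acal$ is not told $\mu$.

Section~\ref{sec:window} defines a learner $\Wcal$, and Section~\ref{sec:two} shows that it achieves (ii) and (iii) with leading factor $2$. Section~\ref{sec:switch} adds (i) at the price of raising that factor to $3$.

\subsection{The window learner}\label{sec:window}

A long window is wasteful if the forecast fails early, because the guarantee of $\Bcal$ depends on the length of the whole list. A short window is wasteful if the forecast holds, because it forces a restart. Algorithm~\ref{alg:window} corrects the width by a factor of two after either event.

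The algorithm keeps a real number $w>0$ and divides the rounds into consecutive \emph{phases}. To \emph{open a phase of width $w$} in round $t$ means to discard the current copy of $\Bcal$ and start a new one, with fresh random bits, on the list
\[
\hat x^t_t,\ \hat x^t_{t+1},\ \dots,\ \hat x^t_{t+\ceil{w}-1}.
\]
Entries whose index exceeds $T$ are filled in with $x_t$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Window learner $\Wcal$}\label{alg:window}
\KwIn{Predictor $\Pcal$, offline learner $\Bcal$, horizon $T$}
\For{$t=1,\dots,T$}{
  Receive $x_t$ and the forecast $\hat x^t$.\;
  \uIf{$t=1$}{Set $w\leftarrow T$ and open a phase of width $w$.\;}
  \uElseIf{$\Pcal$ errs in round $t$}{Set $w\leftarrow w/2$ and open a phase of width $w$.\;}
  \ElseIf{the current phase has already lasted $\ceil{w}$ rounds}{Set $w\leftarrow 2w$ and open a phase of width $w$.\;}
  Predict as the current copy of $\Bcal$ does on $x_t$, and then give it $y_t$.\;
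}
\end{algorithm}

Let $K$ be the number of phases and $w_1,\dots,w_K$ their widths. The phases and their widths are determined by the examples and the forecasts alone.

\begin{lemma}[Window guarantee]\label{lem:window}
If $\Pcal$ errs $m$ times, then
\[
\max_k w_k\le T,\qquad K\le 2m+1,\qquad \sum_{k=1}^K w_k\le 5T .
\]
\end{lemma}

\begin{proof}
The width starts at $T$ and moves by factors of two. A phase of width $T$ is never followed by a doubling, since that would take place after round $T$. Hence the width never exceeds $T$, and so there are no more doublings than halvings. There are exactly $m$ halvings, which gives $K\le2m+1$.

Let $U$ be the total width of the phases that are followed by a doubling, and let $D$ be the total width of the other phases, the last one included. A phase $k$ counted in $U$ lasts $\ceil{w_k}\ge w_k$ rounds, so $U\le T$. Put $w_{K+1}=w_K/2$. The increment $w_{k+1}-w_k$ equals $w_k$ for phases counted in $U$ and $-w_k/2$ for phases counted in $D$. Summing the increments gives
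\[
0<w_{K+1}=T+U-D/2 .
\]
Thus $D\le 2T+2U\le4T$, and $U+D\le5T$.
\end{proof}

\subsection{Proof of upper bounds (ii) and (iii) for the window learner}\label{sec:two}

We may assume that $\MB(n)\le\MB(T)$ for all $n\le T$. Indeed, for any $n$ where this fails, let $\Bcal$ first pad its list to length $T$. This lowers $\MB(n)$ to at most $\MB(T)$, leaves $\MB(T)$ unchanged, and keeps $\MBbar$ a majorant.

Fix a stream labeled by $h^\star\in\Hcal$, and let $N$ be the number of mistakes that $\Wcal$ makes on it.

\begin{lemma}\label{lem:cost}
With $\mu=\MP(x_{1:T})$,
\[
\E[N]\ \le\ (2\mu+1)\,\MB(T)\ \wedge\ 5(\mu+1)\,\MBbar\Bigl(\frac{T}{\mu+1}+1\Bigr).
\]
\end{lemma}

\begin{proof}
We bound the cost of one phase by the prefix argument of \citet{rt}. Condition on all the forecasts. This fixes the phases and their lists, and does not affect the random bits of the copies of $\Bcal$. Suppose phase $k$ consists of rounds $s,\dots,e$, of which there are at most $\ceil{w_k}$. The Predictor does not err in rounds $s+1,\dots,e$, so laziness and consistency give $\hat x^s_{s:e}=\hat x^e_{s:e}=x_{s:e}$. The $k$th copy of $\Bcal$ therefore plays a prefix of its own list, labeled by $h^\star$. On the entire list labeled by $h^\star$ it would make at most $\MB(\ceil{w_k})$ mistakes in expectation, so the same bound holds on the prefix. Summing over phases and averaging over the forecasts,
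\begin{equation}\label{eq:sum}
\E[N]\ \le\ \E\Bigl[\,\sum_{k=1}^K \MB(\ceil{w_k})\Bigr].
\end{equation}
By Lemma~\ref{lem:window}, $\ceil{w_k}\le T$ and $\E[K]\le2\mu+1$. This proves the first bound.

For the second, let $a=T/(\mu+1)>0$, and take a tangent (that is, supporting) line at $a$ to the concave function $u\mapsto\MBbar(u+1)$:
\[
\MBbar(u+1)\le\alpha+\beta u\quad\text{for all }u\ge0,\qquad\text{with equality at }u=a .
\]
The line is nonnegative on $[0,\infty)$, so $\alpha,\beta\ge0$. Taking $u=\ceil{w_k}-1\le w_k$ gives $\MB(\ceil{w_k})\le\alpha+\beta w_k$. Since $\alpha$ and $\beta$ are not random, \eqref{eq:sum} and Lemma~\ref{lem:window} yield
\[
\E[N]\ \le\ (2\mu+1)\,\alpha+5T\beta\ \le\ 5(\mu+1)(\alpha+\beta a)\ =\ 5(\mu+1)\,\MBbar(a+1). \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:switch}

Write $L=\Ld(\Hcal)$. The learner $\Acal$ follows $\Wcal$ as long as it has made fewer than $2L$ mistakes, and runs a fresh copy of the SOA on any remaining rounds. In particular, it never switches if $L=\infty$.

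Let $N_\Acal$ be the number of mistakes of $\Acal$, and let $N$ be the number that $\Wcal$ would make on the whole stream with the same forecasts and random bits. If $N<2L$, there is no switch and $N_\Acal=N$. If $N\ge2L$, Lemma~\ref{lem:soa} gives $N_\Acal\le 2L+L\le\frac32N$. In both cases $N_\Acal\le 3L\wedge\frac32N$, and therefore
\[
\E[N_\Acal]\ \le\ 3L\ \wedge\ \tfrac32\,\E[N].
\]
Substituting Lemma~\ref{lem:cost} proves Theorem~\ref{thm:main}. \qed

\section{Discussion}

The difficulty in \eqref{eq:rt} is that the right block length, $T/(\mu+1)$, is unknown. The original proof finds it by trying every candidate. By concavity, however, no individual window needs to have the right length. It suffices to control the number of windows and their total width, and Lemma~\ref{lem:window} does both. As a by-product, $\Acal$ consults one copy of one base learner per round.

Lemma~\ref{lem:window} does not involve labels, so it also applies to streams that are not realizable (Appendix~\ref{app:agn}). It does rely on a sharp distinction between a correct and an incorrect forecast. We do not know whether a similar rule can adapt to approximate forecasts of unknown accuracy.

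\appendix

\section{Further Related Work}\label{app:related}

\noindent\textbf{Learning with information about future examples.}
The model, the form of the bound, and the reduction that restarts an offline learner at each error of the Predictor are due to \citet{rt}. So is the insight that shortening the lists and using concavity leads to a bound like (iii). They also prove a lower bound for thresholds, which we do not revisit. \citet{rxz} carry the model over to regression and to approximate forecasts, and obtain bounds of a similar shape. \citet{ls} study a different kind of advice, a random preview of the labeled stream.

\medskip
\noindent\textbf{Adaptive step sizes.}
Enlarging a parameter after a success and shrinking it after a failure is standard in numerical optimization, and both counts in Lemma~\ref{lem:window} have analogues there. The line search of \citet{nesterov} is analyzed by balancing the number of increases against the number of decreases. In direct search, a sum over all step sizes is bounded through the sum over the successful steps; see, for example, \citet{grvz}. What is new here is the use of this rule for the horizon of an offline learner, where it replaces aggregation over experts.

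\medskip
\noindent\textbf{Switching to a safe algorithm.}
The handover in Section~\ref{sec:switch} is the rent-or-buy rule of competitive analysis \citep{kmrs}, with purchase price $L$ and threshold $2L$. Moving the threshold to trade robustness against performance under good advice is a standard device in algorithms with predictions \citep{psk}.

\section{The Littlestone Dimension and Proof of Lemma~\ref{lem:soa}}\label{app:dim}

The material in this appendix is classical \citep{littlestone,daniely}.

\begin{definition}[Littlestone dimension]
Consider a complete binary tree in which every internal node carries an example and its two outgoing edges carry distinct labels. A class $V\subseteq\Ycal^\Xcal$ \emph{shatters} the tree if, for each root-to-leaf path, some $h\in V$ agrees with all the (example, label) pairs on that path. For $V\ne\emptyset$, $\Ld(V)$ is the supremum of the depths of the trees that $V$ shatters. We set $\Ld(\emptyset)=-1$.
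\end{definition}

\begin{proof}[Proof of Lemma~\ref{lem:soa}]
The SOA keeps the set $V$ of hypotheses in $\Hcal$ that agree with the labeled examples it has seen. Given $x$, it predicts a label $y$ that maximizes $\Ld(V_y)$, where $V_y=\{h\in V:h(x)=y\}$. At most one label has $\Ld(V_y)=\Ld(V)$, for otherwise two shattered trees of depth $\Ld(V)$ could be joined under a root $x$ into a deeper tree shattered by $V$. Hence each mistake lowers $\Ld(V)$ by at least one. On a realizable stream $V$ stays nonempty, so $\Ld(V)$ stays nonnegative.
\end{proof}

\section{The Window Learner in the Agnostic Setting}\label{app:agn}

This appendix is not needed for Theorem~\ref{thm:main}. The \emph{regret} of a learner on a labeled sequence is its number of mistakes minus that of the best $h\in\Hcal$. Let $\RB(n)$ be the supremum of the expected regret of $\Bcal$ over all labeled lists of length $n$, and let $\RBbar:[1,\infty)\to[0,\infty)$ be a concave majorant of $\RB$.

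\begin{proposition}[Agnostic upper bound]\label{prop:agn}
On every stream, the expected regret of Algorithm~\ref{alg:window} is at most
\[
5(\mu+1)\,\RBbar\Bigl(\frac{T}{\mu+1}+1\Bigr),\qquad\text{where }\mu=\MP(x_{1:T}).
\]
\end{proposition}

\begin{proof}
Condition on the forecasts. Let $h_k\in\Hcal$ make the fewest mistakes in phase $k$, say $\ell_k$. As in Lemma~\ref{lem:cost}, the examples of the phase form a prefix of the list given to the $k$th copy of $\Bcal$. Give this prefix its true labels and label the rest of the list by $h_k$. Then $h_k$ makes $\ell_k$ mistakes on the whole list, so the copy makes at most $\ell_k+\RB(\ceil{w_k})$ mistakes in expectation on the list, and hence on the prefix. Every $h\in\Hcal$ makes at least $\sum_k\ell_k$ mistakes on the stream. The expected regret is therefore at most $\E\bigl[\sum_k\RB(\ceil{w_k})\bigr]$, and the last paragraph of the proof of Lemma~\ref{lem:cost} applies with $\RB,\RBbar$ in place of $\MB,\MBbar$.
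\end{proof}

The corresponding bound in the appendix of \citet{rt} has the constant $2$ in place of $5$, together with an additive $\sqrt{T\log_2T}$ that comes from aggregating experts. Proposition~\ref{prop:agn} removes the additive term but has the larger constant. Unlike in the realizable setting, then, neither bound implies the other.

\end{document}
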